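\documentclass[twocolumn]{autart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\matr}[2]{\left[\begin{array}{#1}#2\end{array}\right]}
\newcommand{\Sto}{\mathcal{S}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Stability Theorem for Economic Linear Quadratic
MPC With Non-Unique Optimal Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent theorem of Zanon concerns stabilizable discrete-time linear systems
with a quadratic stage cost that may be indefinite and singular. It states that
three properties are equivalent: quadratic strict pre-dissipativity, the
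existence of two quadratic storage functions with positive-definite difference,
and the existence of a solution of the constrained generalized Riccati equation
whose minimizing inputs all stabilize the system exponentially. We give a short
proof that uses only linear algebra and compactness. The Riccati solution is a
storage matrix of largest trace, and a single identity shows both that its
closed-loop trajectory is unique and that it decays. Stabilizable systems are
treated directly, and no result on Riccati equations or optimal control is
invoked. As a corollary, for stabilizable systems it is enough that the
difference of the two storage matrices be nonsingular.
\end{abstract}

\begin{keyword}
Economic model predictive control; storage functions; exponential stability;
generalized Riccati equations.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Economic Model Predictive Control (MPC) computes its input from an Optimal
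Control Problem (OCP) whose stage cost need not be smallest at the desired
steady state. Optimality then does not imply stability. The usual remedy is
strict dissipativity: adding the increment of a storage function turns the stage
cost into a rotated cost that is positive definite in the
state~\cite{Diehl2011,Amrit2011,Faulwasser2018}.

For linear systems and quadratic costs, rotated costs that are positive definite
in both state and input were studied in~\cite{Zanon2014}. Olanrewaju and
Maciejowski~\cite{Olanrewaju2017} proposed a stability condition that asks for
two storage functions, neither of them strict. Zanon~\cite[Theorems~4.8
and~4.10]{Zanon2025} linked the two approaches. For a stabilizable system, strict
pre-dissipativity is equivalent to the existence of two strictly ordered storage
matrices, and also to the existence of a stabilizing solution of the Constrained
Generalized Discrete Algebraic Riccati Equation (CGDARE). The optimal input need
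not be unique in this result.

The proof in~\cite{Zanon2025} starts with controllable systems. It draws on the
existence theorem and the kernel results for the CGDARE
in~\cite{Ferrante2013}, and on monotonicity of the Riccati iteration. To pass
from marginal to exponential stability, it appeals to the solvability of an OCP
with a constraint at infinity. Necessity is obtained from estimates on Schur
complements and pseudo-inverses. A second proof, based on the Kalman
decomposition, then covers stabilizable systems.

Our contribution is a proof of the whole statement that needs none of these
tools. It rests on two observations. First, a storage matrix remains a storage
matrix when the Schur complement of its rotated cost is added to it. This turns
one strict storage matrix into two ordered ones, and it also forces a storage
matrix of largest trace to solve the CGDARE. Second, evaluating the rotated cost
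of the smaller storage matrix at the minimizing inputs yields uniqueness of the
state trajectory and exponential stability together.

Several of the ideas have a history. The link between extremal storage
functions, Riccati equations and stability is due to Willems~\cite{Willems1971};
see~\cite{Ran1988,Stoorvogel1998} for discrete time. Riccati solutions are
obtained by trace maximization and semidefinite duality
in~\cite{AitRami2000}, and a discrete-time treatment with pseudo-inverses is
given in~\cite{Zhou2012}. In place of duality we use the principle behind
Tarski's theorem~\cite{Tarski1955}: a maximal subsolution of a monotone equation
is a solution. Eigenvalues on the unit circle are excluded by the Hautus
eigenvector argument, as is customary in Riccati theory~\cite{Lancaster1995}. For
necessity we keep the idea of~\cite{Zanon2025}, which is to subtract a small
Lyapunov function from the value function, and only shorten its verification.
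Our benchmark for simplicity is the proof in~\cite{Zanon2025}. We
know~\cite{Olanrewaju2017} through its abstract and the account
in~\cite{Zanon2025}, and have not seen the nonlinear extension announced in the
latter.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:preliminary}
contains three elementary lemmas. The theorem and two corollaries are proven in
Section~\ref{sec:results}. Section~\ref{sec:conclusions} concludes.

\section{Problem Statement}
\label{sec:problem}

Let $x\in\mathbb{R}^{n_x}$ be the state and $u\in\mathbb{R}^{n_u}$ the input.
The dynamics are $x_+=Ax+Bu$ and the stage cost is
\begin{align*}
\ell(x,u)&=\matr{c}{x\\u}^\top H\matr{c}{x\\u}, &
H&=\matr{ll}{Q&S^\top\\S&R},
\end{align*}
where $H$ is any real symmetric matrix. A matrix is Schur stable if all its
eigenvalues have modulus less than one. The pair $(A,B)$ is stabilizable if
$A-BF$ is Schur stable for some $F$; this includes all controllable pairs. Given
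$x_0$ and a symmetric $P^\mathrm{f}$, the OCP is
\begin{subequations}
\label{eq:ocp}
\begin{align}
\min_{u_0,u_1,\ldots}\ &\liminf_{N\to\infty}
\Big(\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top P^\mathrm{f}x_N\Big)\\
\mathrm{s.t.}\ \ &x_{k+1}=Ax_k+Bu_k.
\end{align}
\end{subequations}

We follow the sign convention of~\cite{Zanon2025}. The cost rotated by a
symmetric matrix $M$ is
\begin{align}
\label{eq:rotation}
\ell_M(x,u):=\ell(x,u)+x_+^\top Mx_+-x^\top Mx.
\end{align}
This quadratic form has the matrix
\begin{align}
H_M&=\matr{ll}{Q_M&S_M^\top\\S_M&R_M}\nonumber\\
&:=H+\matr{cc}{A^\top MA-M\ &A^\top MB\\B^\top MA&B^\top MB}.
\label{eq:HM}
\end{align}
Summing~\eqref{eq:rotation} along any trajectory gives
\begin{align}
&\sum_{k=0}^{N-1}\ell(x_k,u_k)+x_N^\top Mx_N\nonumber\\
&\hspace{5em}=x_0^\top Mx_0+\sum_{k=0}^{N-1}\ell_M(x_k,u_k).
\label{eq:telescope}
\end{align}
We call the elements of
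\begin{align*}
\Sto:=\{\Lambda=\Lambda^\top : H_\Lambda\succeq0\}
\end{align*}
\emph{storage matrices}. Since $H_\Lambda$ is affine in $\Lambda$, the set $\Sto$
is closed and convex.

With $\dagger$ the Moore--Penrose pseudo-inverse, put
\begin{align*}
K_M&:=R_M^\dagger S_M, & D_M&:=Q_M-S_M^\top R_M^\dagger S_M.
\end{align*}
The CGDARE for a symmetric matrix $P$ reads
\begin{align}
\label{eq:cgdare}
D_P&=0, & \ker R_P&\subseteq\ker S_P^\top.
\end{align}
For a solution $P$ we write $K:=K_P$ and $G:=I-R_P^\dagger R_P$, so that $G$ is
the orthogonal projector onto $\ker R_P$. The associated inputs and closed loop
are
\begin{align}
\label{eq:closed_loop}
u&=-Kx+Gv, & x_+&=(A-BK)x+BGv,
\end{align}
where $v$ is free.

\begin{Definition}
\label{def:stabilizing}
A solution $P$ of~\eqref{eq:cgdare} is \emph{stabilizing} if $R_P\succeq0$ and
the closed loop~\eqref{eq:closed_loop} is exponentially stable. The latter means
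that there are $\gamma>0$ and $\rho\in(0,1)$ with
$\|x_k\|\leq\gamma\rho^k\|x_0\|$ for all $k$, all $x_0$ and all sequences
$(v_k)$.
\end{Definition}
Considering $x_0=0$ and $v_k\equiv0$ separately shows that exponential stability
amounts to
\begin{align}
\label{eq:stable}
BG=0\quad\text{and}\quad A-BK\ \text{is Schur stable}.
\end{align}

\begin{Remark}
The condition $R_P\succeq0$ says that the inputs~\eqref{eq:closed_loop} minimize
$\ell_P(x,\cdot)$. It is automatic when $x^\top Px$ is the value
of~\eqref{eq:ocp}, because then $x^\top Px\leq\ell(x,u)+x_+^\top Px_+$ for all
$x,u$. The necessity proof in~\cite{Zanon2025} uses it too, and it cannot be
dropped. Indeed, for the scalar data $A=Q=S=0$, $B=1$, $R=-1$, the matrix $P=0$
satisfies~\eqref{eq:cgdare} and~\eqref{eq:stable}, yet
$H_\Lambda=\mathrm{diag}(-\Lambda,\Lambda-1)$ is never positive semi-definite.
\end{Remark}

\section{Preliminary Results}
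\label{sec:preliminary}

We repeatedly use that $X\succeq0$ and $z^*Xz=0$ imply $Xz=0$, where $z^*$ is the
conjugate transpose. The first lemma is the standard completion of
squares~\cite{Albert1969}.

\begin{Lemma}
\label{lem:squares}
Every $M\in\Sto$ satisfies $\ker R_M\subseteq\ker S_M^\top$. For every symmetric
$M$ satisfying this inclusion,
\begin{align}
\ell_M(x,u)={}&x^\top D_Mx\nonumber\\
&+(u+K_Mx)^\top R_M(u+K_Mx).
\label{eq:squares}
\end{align}
\end{Lemma}
\begin{pf}
If $H_M\succeq0$ and $R_Mu=0$, then $z=(0,u)$ has $z^\top H_Mz=0$. Hence $H_Mz=0$,
whose first block is $S_M^\top u=0$. The inclusion is equivalent to
$\mathrm{im}\,S_M\subseteq\mathrm{im}\,R_M$, that is, to $S_M=R_MK_M$. Expanding
the right-hand side of~\eqref{eq:squares} now gives the left-hand side.
$\hfill\qed$
\end{pf}

The second lemma produces larger storage matrices, and the third one bounds them.

\begin{Lemma}
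\label{lem:step}
If $\Lambda\in\Sto$, then $D_\Lambda\succeq0$ and $\Lambda+D_\Lambda\in\Sto$.
\end{Lemma}
\begin{pf}
By~\eqref{eq:squares}, $x^\top D_\Lambda x=\ell_\Lambda(x,-K_\Lambda x)\geq0$. With
$w=u+K_\Lambda x$, Equations~\eqref{eq:rotation} and~\eqref{eq:squares} give
\begin{align*}
\ell_{\Lambda+D_\Lambda}(x,u)=w^\top R_\Lambda w+x_+^\top D_\Lambda x_+,
\end{align*}
and both terms are nonnegative. $\hfill\qed$
\end{pf}

\begin{Lemma}
\label{lem:bound}
Let $A-BF$ be Schur stable, and define the symmetric matrix $W_F$ by
\begin{align*}
x_0^\top W_Fx_0=\sum_{k=0}^\infty\ell(x_k,-Fx_k),
\end{align*}
where $x_k=(A-BF)^kx_0$. Then $\Lambda\preceq W_F$ for all $\Lambda\in\Sto$.
\end{Lemma}
\begin{pf}
The series converges because $x_k$ decays exponentially. Take $M=\Lambda$
in~\eqref{eq:telescope}, use $\ell_\Lambda\geq0$, and let $N\to\infty$.
$\hfill\qed$
\end{pf}

\section{Main Results}
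\label{sec:results}

We first prove the theorem. We then relate it to OCP~\eqref{eq:ocp} and to the
rank condition of~\cite{Olanrewaju2017}; the proof of the theorem does not depend
on these two parts.

\subsection{Exponential Stability for Stabilizable $(A,B)$}

The following are Assumptions~4.7 and~4.6 of~\cite{Zanon2025}.

\begin{Assumption}[Strict Pre-Dissipativity]
\label{ass:strict}
Some $\Lambda\in\Sto$ satisfies $D_\Lambda\succ0$.
\end{Assumption}

\begin{Assumption}[Ordered Storage Matrices]
\label{ass:two}
Some $\Lambda_1,\Lambda_2\in\Sto$ satisfy $\Lambda_1\succ\Lambda_2$.
\end{Assumption}

\begin{Theorem}[{\cite[Theorems~4.8 and~4.10]{Zanon2025}}]
\label{thm:main}
For stabilizable $(A,B)$, the following are equivalent:
\begin{enumerate}
\item[(i)] Assumption~\ref{ass:strict} holds;
\item[(ii)] Assumption~\ref{ass:two} holds;
\item[(iii)] the CGDARE has a stabilizing solution, i.e., a solution $P$ with
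$R_P\succeq0$, $BG=0$ and $A-BK$ Schur stable.
\end{enumerate}
\end{Theorem}
\begin{pf}
\emph{(i) implies (ii).} By Lemma~\ref{lem:step}, we can take
$\Lambda_1=\Lambda+D_\Lambda$ and $\Lambda_2=\Lambda$.

\emph{(ii) implies (iii).} Fix $F$ with $A-BF$ Schur stable. The set
$\{\Lambda\in\Sto:\Lambda\succeq\Lambda_1\}$ is nonempty and closed, and it is
bounded by Lemma~\ref{lem:bound}. Let $P$ be an element of largest trace. By
Lemma~\ref{lem:step}, $D_P\succeq0$ and $P+D_P$ lies in the same set, so $D_P=0$.
By Lemma~\ref{lem:squares}, $P$ solves the CGDARE, and $R_P\succeq0$ since
$P\in\Sto$.

Put $\Delta:=P-\Lambda_2\succ0$. For complex $x,v$, let $u$ and $x_+$ be given
by~\eqref{eq:closed_loop}, and let $z=(x,u)$. Equation~\eqref{eq:squares} says that
$H_P=[K\ \ I]^\top R_P[K\ \ I]$, so $H_Pz=0$. Therefore~\eqref{eq:HM} gives
\begin{align}
\label{eq:key}
H_{\Lambda_2}z=(H_{\Lambda_2}-H_P)z
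=\matr{c}{\Delta x-A^\top\Delta x_+\\-B^\top\Delta x_+},
\end{align}
and multiplying by $z^*$ gives
\begin{align}
\label{eq:decrease}
x^*\Delta x-x_+^*\Delta x_+=z^*H_{\Lambda_2}z\geq0.
\end{align}
For $x=0$, this forces $x_+=BGv=0$ for all $v$. Thus $BG=0$.

For $v=0$ and $x$ an eigenvector of $A-BK$ with eigenvalue $\lambda$, we have
$x_+=\lambda x$, and~\eqref{eq:decrease} forces $|\lambda|\leq1$. Suppose that
$|\lambda|=1$. Then $z^*H_{\Lambda_2}z=0$, so the vector~\eqref{eq:key} vanishes.
Hence $y:=\Delta x\neq0$ satisfies $A^\top y=\lambda^{-1}y$ and $B^\top y=0$. It
follows that $(A-BF)^\top y=\lambda^{-1}y$, contradicting the choice of $F$. Thus
$A-BK$ is Schur stable.

\emph{(iii) implies (i).} Put $A_K:=A-BK$ and
$V:=2\sum_{k\geq0}(A_K^k)^\top A_K^k$, so that $A_K^\top VA_K-V=-2I$. For real
$x,u$, let $w=u+Kx$. Then $x_+=A_Kx+Bw$, and $\ell_P(x,u)=w^\top R_Pw$
by~\eqref{eq:squares}. Applying $2a^\top b\leq\|a\|^2+\|b\|^2$ to the cross term,
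we get
\begin{align*}
&x_+^\top Vx_+-x^\top Vx\\
&\quad=-2\|x\|^2+2x^\top A_K^\top VBw+(Bw)^\top VBw\\
&\quad\leq-\|x\|^2+\|A_K^\top VBw\|^2+(Bw)^\top VBw.
\end{align*}
The last two terms are a positive semi-definite form in $w$ that vanishes on
$\ker R_P$, because $BG=0$. As $R_P\succeq0$, this form is at most
$c\,w^\top R_Pw$ for some $c>0$. For $\Lambda:=P-V/c$ we obtain
\begin{align}
\ell_\Lambda(x,u)&=w^\top R_Pw-(x_+^\top Vx_+-x^\top Vx)/c\nonumber\\
&\geq\|x\|^2/c.
\label{eq:margin}
\end{align}
Hence $\Lambda\in\Sto$, and $u=-K_\Lambda x$ in~\eqref{eq:squares} gives
$D_\Lambda\succeq I/c$. $\hfill\qed$
\end{pf}

\subsection{Optimality and Terminal Cost}

The proof above never solves an OCP. Optimality can be read off afterwards
from~\eqref{eq:telescope}. The condition on the terminal cost below is modeled
on~\cite[Section~5]{Zanon2025}.

\begin{Corollary}
\label{cor:optimal}
A stabilizing solution $P$ of the CGDARE is the greatest element of $\Sto$, and is
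therefore unique. Suppose in addition that the constraint $x_k\to0$ is added
to~\eqref{eq:ocp}, or that $P^\mathrm{f}\succ\Lambda_0$ for some
$\Lambda_0\in\Sto$. Then the optimal value is $x_0^\top Px_0$, and the optimal
inputs are exactly those of the form~\eqref{eq:closed_loop}.
\end{Corollary}
\begin{pf}
By~\eqref{eq:squares}, $P\in\Sto$. By~\eqref{eq:telescope} with $M=P$, a
trajectory with $x_k\to0$ has cost
\begin{align*}
x_0^\top Px_0+\sum_{k=0}^\infty(u_k+Kx_k)^\top R_P(u_k+Kx_k).
\end{align*}
In particular $W_K=P$, so $P$ is the greatest element of $\Sto$ by
Lemma~\ref{lem:bound}. The sum is nonnegative and vanishes exactly for the
inputs~\eqref{eq:closed_loop}, all of which yield $x_k\to0$. This settles the
constrained case.

Now let $P^\mathrm{f}\succ\Lambda_0$, and take $\Lambda$ and $c$
from~\eqref{eq:margin}. For small $t>0$, the matrix $M=(1-t)\Lambda_0+t\Lambda$
satisfies $M\preceq P^\mathrm{f}$ and $\ell_M(x,u)\geq t\|x\|^2/c$.
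By~\eqref{eq:telescope}, every trajectory with $x_k\not\to0$ has cost $+\infty$, so
the constrained case applies. $\hfill\qed$
\end{pf}
The choice $P^\mathrm{f}=P$ is covered, since $P\succ P-V/c\in\Sto$. Some
condition on the terminal cost is needed, as the next example shows.

\begin{Example}
For $A=2$, $B=R=1$ and $Q=S=0$, we have
\begin{align*}
H_\Lambda&=\matr{cc}{3\Lambda&2\Lambda\\2\Lambda\ &1+\Lambda}, &
D_\Lambda&=\frac{\Lambda(3-\Lambda)}{1+\Lambda}
\end{align*}
on $\Sto=[0,3]$. Both endpoints solve the CGDARE. The larger one gives
$A-BK=1/2$. The smaller one gives $A-BK=2$, and it is the solution that
describes~\eqref{eq:ocp} when $P^\mathrm{f}=0$.
\end{Example}

\subsection{The Rank Condition}

In the form reported in~\cite[Assumption~4.5]{Zanon2025}, the condition
of~\cite{Olanrewaju2017} does not require the two storage matrices to be ordered.
Its equivalence with stability, asserted in~\cite{Olanrewaju2017}, also follows
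from Theorem~\ref{thm:main}.

\begin{Corollary}
\label{cor:rank}
For stabilizable $(A,B)$, statements (i)--(iii) of Theorem~\ref{thm:main} hold if
and only if $\Lambda_1-\Lambda_2$ is nonsingular for some
$\Lambda_1,\Lambda_2\in\Sto$.
\end{Corollary}
\begin{pf}
Statement (ii) provides such a pair. Conversely, let such a pair be given. For
$\varepsilon>0$, replace $Q$ by $Q+\varepsilon I$, and let
$\Sto_\varepsilon\supseteq\Sto$ be the new set of storage matrices. This
replacement adds $\varepsilon I$ to $D_{\Lambda_1}\succeq0$, so the perturbed cost
satisfies (i). By Theorem~\ref{thm:main} and Corollary~\ref{cor:optimal},
$\Sto_\varepsilon$ has a greatest element $P_\varepsilon$.

As $\varepsilon\downarrow0$, the sets $\Sto_\varepsilon$ shrink, so $P_\varepsilon$
decreases to a limit $P$ with $P\succeq\Lambda_1$ and $P\succeq\Lambda_2$. Passing
to the limit in $H_{P_\varepsilon}+\mathrm{diag}(\varepsilon I,0)\succeq0$ shows
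that $P\in\Sto$. The midpoint $M=(\Lambda_1+\Lambda_2)/2$ also lies in $\Sto$, and
$P\succeq M$. If $x^\top(P-M)x=0$, then $(P-\Lambda_1)x=(P-\Lambda_2)x=0$. This
gives $(\Lambda_1-\Lambda_2)x=0$, hence $x=0$. Therefore $P\succ M$, which is (ii).
$\hfill\qed$
\end{pf}

\section{Conclusions}
\label{sec:conclusions}

For stabilizable systems, we have derived the equivalence of quadratic strict
pre-dissipativity, the existence of two strictly ordered storage matrices, and the
existence of a stabilizing solution of the CGDARE from one cycle of three
elementary implications. The argument makes no distinction between singular and
nonsingular $A$ or $R_P$, or between controllable and uncontrollable modes. It
also yields the optimality of the stabilizing solution under a suitable terminal
condition, and the rank condition of~\cite{Olanrewaju2017}. We have not revisited
the finite-horizon results of~\cite{Zanon2025}.

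\end{document}
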